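# High-dimensional data segmentation in regression settings with drifting covariates: statistical and computational limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of changes in the coefficients of a sparse high-dimensional linear model when the covariance of the regressors also moves over time. We determine the minimax detection boundary, up to constants, as a function of the sparsity of the coefficients, the sparsity of their changes and the size of the covariance drift. Under the planted clique conjecture, we also determine the boundary for polynomial-time procedures, up to a sub-polynomial factor. The two coincide for stationary regressors but can differ by a power of the sample size under drift, even when the drift tends to zero. Both are attained by one family of multiscale moving window procedures, which allows multiple changes and serially dependent, sub-Gaussian data. The family trades running time against signal strength at a rate matched, up to a logarithm, by a low-degree lower bound. As a by-product, sparse regression with a well-conditioned Gaussian design has a statistical-computational gap in $\ell_\gamma$-loss for every $2<\gamma<\infty$.

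## 1 Introduction

A regression model observed over a long period can be unstable in two ways: its coefficients may change, and so may the distribution of its regressors. Data segmentation aims to find changes of the first kind. We ask what it costs to tell them apart from changes of the second kind.

We observe $(Y_t,\mathbf x_t)\in\mathbb R\times\mathbb R^p$, $1\le t\le n$, with
$$
Y_t=\mathbf x_t^\top\boldsymbol\beta_j+\varepsilon_t\quad\text{for }\theta_j<t\le\theta_{j+1},\qquad 0=\theta_0<\theta_1<\dots<\theta_{q+1}=n. \tag{1}
$$
Each $\boldsymbol\beta_j$ has at most $s$ non-zero entries, and at most $k\le s$ entries move at each change point. Write $\delta_j=|\boldsymbol\beta_j-\boldsymbol\beta_{j-1}|_2>0$, $\Delta_j=\min(\theta_j-\theta_{j-1},\theta_{j+1}-\theta_j)$ and $L=\log(p\vee n)$. The matrices $\boldsymbol\Sigma_t=\mathsf{Cov}(\mathbf x_t)$ are unknown. They may vary arbitrarily subject to $\|\boldsymbol\Sigma_t-\boldsymbol\Sigma_{t'}\|\le\eta$, and we call $\eta$ the *drift*.

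For $\eta=0$ there are two main approaches. The first estimates the coefficients locally (Rinaldo et al., 2021; Xu et al., 2024; Cho and Owens, 2024). In particular, the multiscale MOSEG procedure of Cho and Owens contrasts Lasso fits from adjacent windows and, for Gaussian data, succeeds when $\min_j\delta_j^2\Delta_j\gtrsim sL$. The second avoids estimating the coefficients (Gao and Wang, 2022; Cho, Kley and Li, 2025; Cho and Li, 2025). Scanning the products $\mathbf x_tY_t$ needs only $\min_j\delta_j^2\Delta_j\gtrsim kL$ and takes nearly linear time.

However, $\mathsf E(\mathbf x_tY_t)=\boldsymbol\Sigma_t\boldsymbol\beta_j$, so such scanning confuses the two kinds of instability, whereas local Lasso fits do not. Is the larger price $sL$ then necessary under drift? The answer depends on the computing time available. For $1\le m\le k$, define
$$
\psi_m(\Delta)=\frac{kL}{\Delta}+r(\Delta)\min\Big\{\eta^2,\ \frac km\,r(\Delta)\Big\},\qquad r(\Delta)=\min\Big\{1,\frac{sL}{\Delta}\Big\}. \tag{2}
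$$
Our contributions are as follows. The lower bounds concern the high-dimensional regime of Assumption 4.

(i) **The minimax boundary.** All change points can be detected when $\delta_j^2\gtrsim\psi_k(\Delta_j)$ for every $j$. No procedure improves on this by more than a constant (Theorems 1 and 3).

(ii) **The polynomial-time boundary.** Polynomial time suffices when $\delta_j^2\gtrsim\psi_1(\Delta_j)$. Under the planted clique conjecture, this cannot be improved by any power of $p$ (Theorems 1 and 4). If $\eta\asymp1$ and $sL\le\Delta\le ksL$, then $\psi_1(\Delta)\asymp sL/\Delta$. In this range the separation rate of MOSEG is therefore essentially optimal among efficient procedures, although it is far from minimax when $k\ll s\ll\Delta/L$.

(iii) **The trade-off in between.** Time $(np)^{O(1)}(16p)^m$ suffices for the boundary $\psi_m$. Unconditionally, polynomials of degree $m/L$ fail below it (Theorems 1 and 5).

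(iv) **A gap for estimation.** In sparse regression without change points, the minimax and polynomial-time rates in $\ell_\gamma$-loss differ for every $2<\gamma<\infty$ when $s$ lies polynomially between $\sqrt n$ and $n$ (Corollary 6).

For example, take $s=\Delta^{2/3}$, $k=\Delta^{1/3}$, $p=\Delta^2$ and $\eta=1$, and ignore sub-polynomial factors. The smallest detectable $\delta^2$ is $\Delta^{-2/3}$, exactly as without drift. In polynomial time it is $\Delta^{-1/3}$.

Section 2 gives the methodology and its consistency, Section 3 the lower bounds, and Section 4 the consequence for estimation. Appendix A discusses related work and Appendix B contains the proofs.

**Notation.** We write $|\cdot|_0$ for the number of non-zero entries, $|\cdot|_\gamma$ for vector norms and $\|\cdot\|$ for the operator norm. Let $\mathbb K(d)=\{\mathbf u\in\mathbb R^p:|\mathbf u|_0\le d,\ |\mathbf u|_2\le1\}$. Then $|\mathbf v|_{(d)}=\max_{\mathbf u\in\mathbb K(d)}\mathbf u^\top\mathbf v$ is the Euclidean norm of the $d$ largest entries of $\mathbf v$. For an interval $I$ of integers, $\mathbf X_I$, $\mathbf Y_I$ and $\boldsymbol\varepsilon_I$ collect the rows in $I$, and $\widehat{\boldsymbol\Sigma}_I=\mathbf X_I^\top\mathbf X_I/|I|$ has expectation $\boldsymbol\Sigma_I$. The coefficient vector at time $t$ is $\boldsymbol\beta(t)$. The constants $C$ and $c$ may change from line to line, and $n\ge3$.

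## 2 Methodology

### 2.1 A family of moving window procedures

The procedure has a *search order* $m\in\{1,\dots,k\}$ and tuning constants $C_0\ge2$, $C_1$ and $C_2$.

#### 2.1.1 Local estimators

For an interval $I$ of length $G$, minimise $|\mathbf Y_I-\mathbf X_I\boldsymbol\beta|_2^2+C_1\sqrt{GL}\,|\boldsymbol\beta|_1$, and let $\widehat{\boldsymbol\beta}_I$ retain the $s$ largest entries of the minimiser. We remove its bias along each direction in the grid
$$
\mathcal U_m=\mathbb K(m)\cap(2\sqrt m)^{-1}\mathbb Z^p .
$$
For $\mathbf u\in\mathcal U_m$, let $\mathbf w_I(\mathbf u)\in\mathbb R^G$ solve the following convex programme to within $G^{-1/2}$ of its optimal value:
$$
\text{minimise }\ \big|G^{-1/2}\mathbf X_I^\top\mathbf w-\mathbf u\big|_{(2s)}\quad\text{subject to}\quad|\mathbf w|_2^2\le2/\omega. \tag{3}
$$
Here $\omega$ is the eigenvalue bound in Assumption 2 below. We estimate $\mathbf u^\top\boldsymbol\beta$ by
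$$
B_I(\mathbf u)=\mathbf u^\top\widehat{\boldsymbol\beta}_I+G^{-1/2}\mathbf w_I(\mathbf u)^\top(\mathbf Y_I-\mathbf X_I\widehat{\boldsymbol\beta}_I).
$$
This is a variant of the debiased Lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). Debiasing $m$ coordinates separately leaves a bias of up to $\sqrt m\,sL/G$ along $\mathbf u$. Debiasing each direction afresh, in the norm $|\cdot|_{(2s)}$, leaves only $sL/G$, uniformly over $\mathcal U_m$.

#### 2.1.2 Stage 1: Scanning on coarse grids

A *scanning interval* is a set $J=(t,t+5G]\subset(0,n]$, where $G\ge C_0kL$ is a power of two and $t$ is a multiple of $G$. Split it into consecutive windows $I_1,\dots,I_5$ of length $G$. Define a pilot estimator by $\bar{\boldsymbol\beta}_J=\widehat{\boldsymbol\beta}_{I_1}$ if $G\ge C_0sL$, and by $\bar{\boldsymbol\beta}_J=\mathbf 0$ otherwise. We compare $I_3$ with $I_5$ through
$$
T_J^{\rm cov}=\frac1G\Big|\mathbf X_{I_5}^\top(\mathbf Y_{I_5}-\mathbf X_{I_5}\bar{\boldsymbol\beta}_J)-\mathbf X_{I_3}^\top(\mathbf Y_{I_3}-\mathbf X_{I_3}\bar{\boldsymbol\beta}_J)\Big|_{(k)},\qquad
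T_J^{\rm deb}=\max_{\mathbf u\in\mathcal U_m}|B_{I_5}(\mathbf u)-B_{I_3}(\mathbf u)|.
$$
We flag $J$ if $T_J^{\rm cov}>\tau^{\rm cov}$, or if $G\ge C_0sL$ and $T_J^{\rm deb}>\tau^{\rm deb}$, where
$$
\tau^{\rm cov}=C_2\big(\sqrt{kL/G}+\eta\sqrt{r(G)}\big),\qquad \tau^{\rm deb}=C_2\big(\sqrt{mL/G}+r(G)\big).
$$

#### 2.1.3 Stage 2: Selection across bandwidths

We use the narrowest-over-threshold rule of Baranowski, Chen and Fryzlewicz (2019). Select a shortest flagged interval, discard all flagged intervals that meet it, and repeat. The midpoints of the selected intervals are the estimators $\widehat\theta_1<\dots<\widehat\theta_{\widehat q}$.

An integer vector in $\mathbb R^m$ of Euclidean norm at most $2\sqrt m$ has $\ell_1$-norm at most $2m$. Hence $|\mathcal U_m|\le p^m2^m\binom{3m}{m}\le(16p)^m$, and the running time is $(np)^{O(1)}(16p)^m$.

### 2.2 Consistency

**Assumption 1.** For all $j$, we have $|\boldsymbol\beta_j|_0\le s$, $|\boldsymbol\beta_j|_2\le1$ and $|\boldsymbol\beta_j-\boldsymbol\beta_{j-1}|_0\le k$, where $1\le k\le s\le p$.

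**Assumption 2.** For all $t$ and $t'$, we have $\mathsf E(\mathbf x_t)=\mathbf 0$, $\omega\mathbf I\preceq\boldsymbol\Sigma_t\preceq\bar\omega\mathbf I$ and $\|\boldsymbol\Sigma_t-\boldsymbol\Sigma_{t'}\|\le\eta$, with constants $0<\omega\le\bar\omega$ and some $\eta\in[0,1]$.

Dense coefficients are covered by taking $s=p$. Following Cho and Owens (2024), we first isolate the probabilistic input and verify it afterwards.

**Assumption 3 (Deviation bounds).** The following hold for some constant $C_{\rm dev}$ and every interval $I$ of length $G\ge kL$.

(a) If $d\in\{k,2s\}$ and $dL\le G$, then $|\mathbf u^\top(\widehat{\boldsymbol\Sigma}_I-\boldsymbol\Sigma_I)\mathbf v|\le C_{\rm dev}\sqrt{dL/G}$ for all $\mathbf u,\mathbf v\in\mathbb K(d)\cup\boldsymbol\Sigma_I^{-1}\mathbb K(d)$.

(b) $|\mathbf X_I^\top\boldsymbol\varepsilon_I|_\infty\le C_{\rm dev}\sqrt{GL}$, and $|\mathbf w_I(\mathbf u)^\top\boldsymbol\varepsilon_I|\le C_{\rm dev}\sqrt{dL}$ for all $d\le s$ and $\mathbf u\in\mathcal U_d$.

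(c) If $I$ is the third or fifth window of a scanning interval $J=(t,t+5G]$, and $\mathbf e_J=\boldsymbol\beta(t+G)-\bar{\boldsymbol\beta}_J$, then $|(\widehat{\boldsymbol\Sigma}_I-\boldsymbol\Sigma_I)\mathbf e_J|_\infty\le C_{\rm dev}|\mathbf e_J|_2\sqrt{L/G}$.

**Theorem 1.** *There are constants $C_0,C_1,C_2,C_*$, depending only on $\omega$ and $C_{\rm dev}$, with the following property. Suppose that Assumptions 1–3 hold and that*
$$
\delta_j^2\ge C_*\psi_m(\Delta_j)\qquad\text{for all }1\le j\le q. \tag{4}
$$
*Then the procedure of order $m$ returns $\widehat q=q$ and $|\widehat\theta_j-\theta_j|\le\Delta_j^*/2$ for all $j$, where $\Delta_j^*\le\Delta_j$ is the solution of $\delta_j^2=C_*\psi_m(\Delta_j^*)$.*

Condition (4) pairs each jump with its own spacing, so multiscale configurations are allowed. When $\delta_j\le\eta$, solving for $\Delta_j^*$ gives
$$
\Delta_j^*\asymp\frac{kL}{\delta_j^2}+sL\min\Big\{\frac{\eta^2}{\delta_j^2},\ \frac{\sqrt{k/m}}{\delta_j}\Big\}. \tag{5}
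$$

### 2.3 Verification of Assumption 3

**Condition 1.** We have $\mathbf x_t=\sum_{h\ge0}\mathbf D_{t,h}\boldsymbol\xi_{t-h}$, with deterministic matrices satisfying $\|\mathbf D_{t,h}\|\le\Xi(1+h)^{-2}$. The entries $\xi_{it}$ are independent, have unit variance, and satisfy $\mathsf E e^{z\xi_{it}}\le e^{\Xi^2z^2/2}$ for all $z\in\mathbb R$. The error vector $\boldsymbol\varepsilon\in\mathbb R^n$ is independent of $(\boldsymbol\xi_t)$ and satisfies $\mathsf E e^{\mathbf z^\top\boldsymbol\varepsilon}\le e^{\Xi^2|\mathbf z|_2^2/2}$ for all $\mathbf z\in\mathbb R^n$.

The filter may change at every time point, and the errors may be heteroscedastic and serially correlated.

**Proposition 2.** *Under Assumptions 1–2 and Condition 1, Assumption 3 holds with probability at least $1-(p\vee n)^{-1}$. The constant $C_{\rm dev}$ depends only on $(\omega,\bar\omega,\Xi)$, and not on the tuning constants.*

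## 3 Lower bounds

Our lower bounds hold already for independent Gaussian data with one candidate change point at a known location. Let $n=2\Delta$, and consider the laws of (1) that satisfy Assumption 1 and have the following form:

- the $\mathbf x_t$ are independent and centred normal, with covariance $\boldsymbol\Sigma^{(0)}$ for $t\le\Delta$ and $\boldsymbol\Sigma^{(1)}$ afterwards;
- both matrices have spectrum in $[1/2,2]$, and $\|\boldsymbol\Sigma^{(1)}-\boldsymbol\Sigma^{(0)}\|\le\eta$;
- the errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma^2\in[1/2,1]$, independent of the regressors.

These laws satisfy Assumption 2 and Condition 1. Let $\mathcal H_0$ consist of those without a change point, and $\mathcal H_1(\delta)$ of those with $q=1$, $\theta_1=\Delta$ and $\delta_1\ge\delta$. The *risk* of a test is the sum of its worst-case error probabilities over these two classes. Any consistent estimator of $q$ gives a test with vanishing risk. Let $\mathsf Q\in\mathcal H_0$ be the law under which all observed entries are i.i.d. $\mathcal N(0,1)$.

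**Assumption 4.** We have $p\to\infty$, $s\ge2$ and $kL\le\Delta$. For a fixed $a\in(0,1)$, we have $(s\wedge\Delta)^2\le p^{1-a}$ and $p^a\le\Delta\le p^{1/a}$.

### 3.1 The minimax boundary

**Theorem 3.** *Under Assumption 4, there is $c=c(a)>0$ such that every test has risk at least $1-o(1)$ when $\delta^2\le c\,\psi_k(\Delta)$.*

Together with Theorem 1 for $m=k$, this identifies the minimax boundary up to constants.

### 3.2 The polynomial-time boundary

**Conjecture (Planted clique).** Let $N\to\infty$ and $K\le N^{1/2-c}$ for a fixed $c>0$. Consider testing the random graph $G(N,1/2)$ against the same graph with a clique added on $K$ uniformly chosen vertices. For every sequence of randomised polynomial-time tests, the two error probabilities sum to at least $1-o(1)$.

This is the standard hypothesis; see Berthet and Rigollet (2013) and Brennan, Bresler and Huleihel (2018). As is customary, we allow real arithmetic and exact sampling of normal and uniform variables.

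**Theorem 4.** *Suppose that Assumption 4 and the planted clique conjecture hold. Fix $\zeta>0$ and write $r=r(\Delta)$. There is $c=c(a,\zeta)>0$ such that every sequence of randomised polynomial-time tests has risk at least $1-o(1)$ when*
$$
\delta^2\le c\Big[\frac{kL}\Delta+r\min\Big\{\eta^2,\frac{kr}{L^2},p^{-\zeta}\Big\}\Big]. \tag{6}
$$
*In particular, the conclusion holds when $\delta^2\le p^{-\zeta}\psi_1(\Delta)$, for any fixed $\zeta>0$.*

If $\eta$ decays polynomially in $p$, then (6) is within a factor $O(L^2)$ of Theorem 1 for $m=1$.

The hard instances are *masked changes*. The coefficient vector contains a weak component spread over many regressors, too faint to be found. At the change point, $k$ further regressors enter the model. At the same moment they become correlated with the weak component, in such a way that their covariance with the response stays exactly zero. The change then shows only as a faint hidden submatrix in the covariance of the regressors, which is as hard to detect as a planted clique.

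### 3.3 Between polynomial time and exhaustive search

**Theorem 5.** *Under Assumption 4, there is $c=c(a)>0$ with the following property. Let $D\ge1$ be an integer, possibly depending on $p$, and suppose that $\delta^2\le c\,\psi_{k\wedge DL}(\Delta)$. Then some mixture $\mathsf P$ of laws in $\mathcal H_1(\delta)$ satisfies*
$$
\sup_f\frac{|\mathsf E_{\mathsf P}f-\mathsf E_{\mathsf Q}f|}{\sqrt{\mathsf{Var}_{\mathsf Q}f}}\to0,
$$
*where $f$ ranges over non-constant polynomials in the data of degree at most $D$.*

The theorem is unconditional. Degree $D$ is commonly taken as a proxy for running time $e^{D}$, up to logarithmic factors in the exponent (Kunisky, Wein and Bandeira, 2022). On that reading, Theorem 5 is evidence, though not a proof, that the whole trade-off in Theorem 1 is optimal.

## 4 Estimation in the absence of change points

Consider $n$ i.i.d. observations from one segment of the Gaussian model of Section 3, with $|\boldsymbol\beta|_0\le s$ and $|\boldsymbol\beta|_2\le1$. An estimator *has rate* $R$ in $\ell_\gamma$-loss if $|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|_\gamma\le R$ with probability at least $0.9$ under every such law.

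**Corollary 6.** *Let $2<\gamma<\infty$ and $r=sL/n\le1/C_0$, and let Assumption 4 hold with $\Delta=n$ and $k=1$.*

*(i) The optimal rate is of order $s^{1/\gamma}\sqrt{L/n}+r$.*

*(ii) A polynomial-time estimator has rate of order $s^{1/\gamma}\sqrt{L/n}+r^{1-1/\gamma}$. Under the planted clique conjecture, no polynomial-time estimator improves on this by a factor $p^{\zeta}$, for any fixed $\zeta>0$.*

The two expressions have the same order at $\gamma=2$ and at $\gamma=\infty$. Strictly between these values, they differ polynomially whenever $s=n^b$ with $1/2<b<1$.

## 5 Conclusions

With stationary regressors, only the sparsity of a change matters and detection is computationally easy. Under drift, the sparsity of the whole coefficient vector enters the boundary, and it costs efficient procedures more than it costs exhaustive search.

The results have limitations. The lower bounds require $(s\wedge\Delta)^2\le p^{1-a}$. The thresholds use upper bounds on $s$, $k$ and $\eta$. Condition 1 requires sub-Gaussian innovations and exogenous errors, and in these two respects it is narrower than the stationary setting of Cho and Owens (2024). We do not claim that the localisation bound is optimal when $\Delta_j\gg\Delta_j^*$.

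## A Literature review and comparison with the existing methods

Table A.1 lists the spacing that suffices to detect a change of size $\delta\le1$, up to constants. Its last two rows follow from (2) and (5). Lemma B.1 shows that local Lasso fits keep their accuracy under drift.

**Table A.1.** Sufficient spacing under Gaussianity.

| Method | $\eta=0$ | $\eta=1$ |
|---|---|---|
| Contrasts of local Lasso fits, as in MOSEG | $sL/\delta^2$ | $sL/\delta^2$ |
| Covariance scanning | $kL/\delta^2$ | not valid |
| This paper, $m=1$ | $kL/\delta^2$ | $kL/\delta^2+sL\min(\sqrt k/\delta,\ 1/\delta^2)$ |
| This paper, $m=k$ | $kL/\delta^2$ | $kL/\delta^2+sL/\delta$ |

**Two-sample testing.** Unequal design covariances have been studied for two samples. The rates of Charbonnier, Verzelen and Villers (2015) involve the sparsity of the whole coefficient vectors. Xia, Cai and Cai (2018) use a coordinatewise debiased test when $s$ is below $\sqrt n$, and $T^{\rm deb}$ with $m=1$ is of this type. Zhu and Bradic (2016) allow dense coefficients under a structural condition on the covariances. Our $T^{\rm cov}$ applies the idea of Cho, Kley and Li (2025) to residuals.

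**Statistical lower bounds.** The term $kL/\Delta$ is familiar from the stationary problem, and we derive it by the unknown-variance argument of Verzelen (2012). The term $r^2$ is the analogue of the bound of Cai and Guo (2017) for a single coefficient, and our proof adapts their idea of hiding correlations in the design. Theorem 1 shows that this term is paid only once, however many coefficients change.

**Computational lower bounds.** The closest work is Xie and Huang (2026). They give low-degree evidence, and a reduction from sparse canonical correlation analysis, for barriers in testing one prespecified linear functional. Here the relevant direction is unknown, and the bound follows from planted clique. Gao, Ma and Zhou (2017) reduce planted clique to sparse canonical correlation analysis itself. Converting edges into normal variables is due to Ma and Wu (2015); see also Brennan, Bresler and Huleihel (2018). Trading time for signal by searching over small subsets follows Ding et al. (2024). The gap for sparse regression in Zhang, Wainwright and Jordan (2014) concerns ill-conditioned designs, unlike Corollary 6. We are not aware of an earlier computational lower bound for changes in regression coefficients.

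## B Proofs

### B.1 Proof of Theorem 1

#### B.1.1 Supporting lemma

Set $C_1=4C_{\rm dev}$, and take $C_0$ large in terms of $\omega$ and $C_{\rm dev}$.

**Lemma B.1.** *Let Assumptions 1–3 hold. Suppose that $\boldsymbol\beta(t)=\boldsymbol\beta$ on an interval $I$ of length $G\ge C_0sL$. Then, for all $d\le s$ and $\mathbf u\in\mathcal U_d$,*
$$
|\widehat{\boldsymbol\beta}_I-\boldsymbol\beta|_2\le C\sqrt{r(G)},\qquad|B_I(\mathbf u)-\mathbf u^\top\boldsymbol\beta|\le C\big(\sqrt{dL/G}+r(G)\big).
$$

*Proof.* Let $\mathbf e$ be the error of the Lasso before truncation, and let $S$ be the support of $\boldsymbol\beta$. Comparing objective values and using Assumption 3(b) gives
$$
|\mathbf X_I\mathbf e|_2^2\le\tfrac12C_1\sqrt{GL}\,\big(3|\mathbf e_S|_1-|\mathbf e_{S^c}|_1\big). \tag{B.1}
$$
In particular, $|\mathbf e|_1\le4\sqrt s|\mathbf e|_2$. Sort the entries of $\mathbf e$ by magnitude and split them into groups of size $s$. This writes $\mathbf e$ as a sum of $s$-sparse vectors whose Euclidean norms add up to at most $|\mathbf e|_2+|\mathbf e|_1/\sqrt s\le5|\mathbf e|_2$. By Assumption 3(a),
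$$
\mathbf e^\top\widehat{\boldsymbol\Sigma}_I\mathbf e\ge\big(\omega-25C_{\rm dev}\sqrt{2sL/G}\big)|\mathbf e|_2^2\ge\tfrac\omega2|\mathbf e|_2^2 .
$$
With (B.1), this yields $|\mathbf e|_2\le3C_1\omega^{-1}\sqrt{r(G)}$. Passing to the nearest $s$-sparse vector at most doubles the error, which proves the first claim.

Next consider $\mathbf w=G^{-1/2}\mathbf X_I\boldsymbol\Sigma_I^{-1}\mathbf u$. By Assumption 3(a), $|\mathbf w|_2^2\le\omega^{-1}+C_{\rm dev}\sqrt{2r(G)}\le2/\omega$, so $\mathbf w$ is feasible in (3). Its objective value is
$$
|(\widehat{\boldsymbol\Sigma}_I-\boldsymbol\Sigma_I)\boldsymbol\Sigma_I^{-1}\mathbf u|_{(2s)}\le C_{\rm dev}\sqrt{2r(G)}.
$$
Hence the objective value of $\mathbf w_I(\mathbf u)$ is at most $C\sqrt{r(G)}$. Finally,
$$
B_I(\mathbf u)-\mathbf u^\top\boldsymbol\beta=\big(G^{-1/2}\mathbf X_I^\top\mathbf w_I(\mathbf u)-\mathbf u\big)^\top(\boldsymbol\beta-\widehat{\boldsymbol\beta}_I)+G^{-1/2}\mathbf w_I(\mathbf u)^\top\boldsymbol\varepsilon_I .
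$$
The first term is at most $Cr(G)$ in absolute value, because $\boldsymbol\beta-\widehat{\boldsymbol\beta}_I$ is $2s$-sparse. Assumption 3(b) bounds the second. ∎

Rounding the entries of a vector in $\mathbb K(d)$ towards zero produces an element of $\mathcal U_d$ within distance $1/2$, without enlarging the support. Therefore
$$
\max_{\mathbf u\in\mathcal U_d}\mathbf u^\top\mathbf v\ge\tfrac12|\mathbf v|_{(d)}\qquad\text{for all }\mathbf v\in\mathbb R^p. \tag{B.2}
$$

#### B.1.2 Proof of the theorem

Let $J$ be a scanning interval whose coefficient vector equals $\boldsymbol\beta$ on $I_1\cup I_2\cup I_3$ and $\boldsymbol\beta+\boldsymbol\delta$ on $I_5$, where $|\boldsymbol\delta|_0\le k$. Then $|\mathbf e_J|_2\le C\sqrt{r(G)}$. This follows from Lemma B.1 if $G\ge C_0sL$, and otherwise from $|\boldsymbol\beta|_2\le1$ and $r(G)\ge1/C_0$.

The statistic $T_J^{\rm cov}$ is the $|\cdot|_{(k)}$-norm of
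$$
\widehat{\boldsymbol\Sigma}_{I_5}\boldsymbol\delta+(\boldsymbol\Sigma_{I_5}-\boldsymbol\Sigma_{I_3})\mathbf e_J+\Big[(\widehat{\boldsymbol\Sigma}_{I_5}-\boldsymbol\Sigma_{I_5})\mathbf e_J-(\widehat{\boldsymbol\Sigma}_{I_3}-\boldsymbol\Sigma_{I_3})\mathbf e_J+\frac{\mathbf X_{I_5}^\top\boldsymbol\varepsilon_{I_5}-\mathbf X_{I_3}^\top\boldsymbol\varepsilon_{I_3}}G\Big].
$$
The second term has Euclidean norm at most $\eta|\mathbf e_J|_2$. By Assumption 3(b)–(c), each entry of the bracket is at most $C\sqrt{L/G}$ in absolute value. Using Lemma B.1 for the other statistic, we can therefore fix $C_2$ so that
$$
\big|T_J^{\rm cov}-|\widehat{\boldsymbol\Sigma}_{I_5}\boldsymbol\delta|_{(k)}\big|\le\tau^{\rm cov},\qquad\Big|T_J^{\rm deb}-\max_{\mathbf u\in\mathcal U_m}|\mathbf u^\top\boldsymbol\delta|\Big|\le\tau^{\rm deb}, \tag{B.3}
$$
the latter whenever $G\ge C_0sL$. Taking $\boldsymbol\delta=\mathbf 0$ shows that no interval inside a single segment is flagged.

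Now let $\boldsymbol\delta\ne\mathbf 0$. Assumption 3(a) with $d=k$, and (B.2), give
$$
|\widehat{\boldsymbol\Sigma}_{I_5}\boldsymbol\delta|_{(k)}\ge\frac{\boldsymbol\delta^\top\widehat{\boldsymbol\Sigma}_{I_5}\boldsymbol\delta}{|\boldsymbol\delta|_2}\ge\frac\omega2|\boldsymbol\delta|_2,\qquad\max_{\mathbf u\in\mathcal U_m}|\mathbf u^\top\boldsymbol\delta|\ge\frac12\sqrt{\frac mk}\,|\boldsymbol\delta|_2 .
$$
By (B.3), $J$ is flagged in either of two cases:

- $|\boldsymbol\delta|_2^2\ge C\{kL/G+\eta^2r(G)\}$;
- $G\ge C_0sL$ and $|\boldsymbol\delta|_2^2\ge C\{kL/G+(k/m)r(G)^2\}$.

If $G<C_0sL$, then $\eta^2\le C_0\min\{\eta^2,(k/m)r(G)\}$. Thus, for a constant $C_3$ and every bandwidth, $J$ is flagged as soon as $|\boldsymbol\delta|_2^2\ge C_3\psi_m(G)$.

The function $\psi_m$ decreases continuously from $\infty$ to $0$. Hence $\Delta_j^*$ is well defined, and (4) gives $\Delta_j^*\le\Delta_j$. Since $\delta_j\le2$, we also have $\Delta_j^*\ge C_*kL/4$. Take $C_*\ge\max(80C_0,400C_3)$, and let $G_j$ be the power of two in $(\Delta_j^*/20,\Delta_j^*/10]$. Then
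$$
G_j\ge C_0kL,\qquad C_3\psi_m(G_j)\le400C_3\psi_m(\Delta_j^*)\le\delta_j^2 .
$$
Let $J_j$ be the scanning interval of bandwidth $G_j$ whose fourth window contains $\theta_j$. It lies in $(\theta_j-4G_j,\theta_j+2G_j]$, so the above applies and $J_j$ is flagged.

In Stage 2, $J_j$ meets a selected interval $J_j'$ that is no longer than itself. Hence
$$
J_j'\subset(\theta_j-9G_j,\theta_j+7G_j]\subset(\theta_{j-1},\theta_{j+1}].
$$
As $J_j'$ is flagged, it contains both $\theta_j$ and $\theta_j+1$. It follows that $J_1',\dots,J_q'$ are distinct. The selected intervals are disjoint and each contains a change point, so there are no others. Thus $\widehat q=q$ and $|\widehat\theta_j-\theta_j|\le5G_j\le\Delta_j^*/2$. ∎

### B.2 Proof of Proposition 2

For a unit vector $\mathbf u$, write $\mathbf X_I\mathbf u=\mathbf A_{\mathbf u}\boldsymbol\xi$, where $\boldsymbol\xi$ stacks the innovations. The contribution of lag $h$ to $\mathbf A_{\mathbf u}$ has rows with disjoint supports and norms at most $\Xi(1+h)^{-2}$. Hence $\|\mathbf A_{\mathbf u}\|\le2\Xi$, and $\mathbf A_{\mathbf u}^\top\mathbf A_{\mathbf v}$ has norm at most $4\Xi^2$ and rank at most $G$.

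The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $\boldsymbol\xi^\top\mathbf A\boldsymbol\xi$ is within $C(\|\mathbf A\|_F\sqrt z+\|\mathbf A\|z)$ of its mean with probability at least $1-2e^{-z}$. It extends to our infinite sums by truncation. So, for fixed unit vectors,
$$
\mathsf P\Big(|\mathbf u^\top(\widehat{\boldsymbol\Sigma}_I-\boldsymbol\Sigma_I)\mathbf v|>C\big(\sqrt{z/G}+z/G\big)\Big)\le2e^{-z}. \tag{B.4}
$$

*Part (a).* On a fixed pair of supports of size $d$, the norm of a bilinear form is at most twice its maximum over two $1/4$-nets, each of size at most $9^d$. Apply (B.4) with $z=CdL$ to the net points and to their images under $\boldsymbol\Sigma_I^{-1}$, whose norms are at most $1/\omega$. A union bound over intervals, supports and net points proves (a).

*Part (b).* Condition on the design. By (a), the columns of $\mathbf X_I$ have norm at most $C\sqrt G$. The weights $\mathbf w_I(\mathbf u)$ depend only on the design and have norm at most $\sqrt{2/\omega}$. The claim follows from the sub-Gaussianity of $\boldsymbol\varepsilon$, a union bound and $|\mathcal U_d|\le(16p)^d$.

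*Part (c).* If $G<C_0sL$, then $\mathbf e_J$ is deterministic and (B.4) with $z=CL$ suffices. Otherwise $G\ge2sL$, and $\mathbf e_J$ is $2s$-sparse and measurable with respect to $\mathcal F=\sigma(\boldsymbol\varepsilon;\ \boldsymbol\xi_{t'},\,t'\le t+G)$.

For $t'\in I$, write $\mathbf x_{t'}=\mathbf x_{t'}'+\mathbf x_{t'}''$, where $\mathbf x_{t'}''$ collects the innovations up to time $t+G$. Because $I_2$ is left unused, these enter only at lags exceeding $G$. Each entry of $\mathbf x_{t'}''$ is therefore sub-Gaussian with variance proxy $CG^{-3}$. With high probability, uniformly over $J$ and $t'$,
$$
\sup_{\mathbf v\in\mathbb K(2s)}|\mathbf v^\top\mathbf x_{t'}''|\le C\sqrt{sL}\,G^{-3/2}\le C/G .
$$
Let $\widehat{\boldsymbol\Sigma}_I'$ and $\boldsymbol\Sigma_I'$ be formed from the $\mathbf x_{t'}'$. By (a), $|\mathbf X_I\mathbf v|_2\le C\sqrt G$ on $\mathbb K(2s)$. The Cauchy–Schwarz inequality then gives $|\mathbf u^\top(\widehat{\boldsymbol\Sigma}_I-\widehat{\boldsymbol\Sigma}_I')\mathbf v|\le C/G$ for $\mathbf u,\mathbf v\in\mathbb K(2s)$. Also $\|\boldsymbol\Sigma_I-\boldsymbol\Sigma_I'\|\le CG^{-3}$.

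The $\mathbf x_{t'}'$ are independent of $\mathcal F$. Hence (B.4), applied to them conditionally on $\mathcal F$ with $z=CL$, bounds $|(\widehat{\boldsymbol\Sigma}_I'-\boldsymbol\Sigma_I')\mathbf e_J|_\infty$ by $C|\mathbf e_J|_2\sqrt{L/G}$. Adding the three bounds proves (c). For large enough constants, the total failure probability is at most $(p\vee n)^{-1}$. ∎

### B.3 Proofs of Theorems 3–5

#### B.3.1 Supporting lemma

Throughout, $p$ is large, $r=r(\Delta)$, and constants may depend on $a$. Set
$$
\nu=\frac{a^2\sqrt L}{32},\qquad s_0=\min\{\lfloor s/2\rfloor,\lfloor\Delta/L\rfloor\}.
$$
Assumption 4 gives $L\le(2/a)\log p$, and
$$
r/3\le s_0L/\Delta\le r,\qquad k\le3s_0,\qquad(k\vee s_0)^2\le p^{1-a},\qquad p^{-a}\le e^{-a^2L/2}. \tag{B.5}
$$
Let $V$ be the size of the intersection of two independent uniform $d$-subsets of a set of size $p'$. Sampling without replacement is dominated in the convex order by sampling with replacement (Hoeffding, 1963, Theorem 4). Hence, for $z\ge0$,
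$$
\mathsf Ee^{zV}\le\exp\{(d^2/p')(e^z-1)\}. \tag{B.6}
$$
By (B.5), it follows that
$$
\mathsf Ee^{2\nu^2V}\to1\qquad\text{if }d\le k\vee s_0\text{ and }p'\ge p/2. \tag{B.7}
$$

We now define the masked changes. Split the regressors into blocks of sizes $p_1\le\Delta\wedge(p/2)$ and $p_2=p-p_1$. Let $\mathbf Y\in\mathbb R^{2\Delta}$, $\mathbf Z\in\mathbb R^{2\Delta\times p_1}$ and $\mathbf W\in\mathbb R^{2\Delta\times p_2}$ have i.i.d. $\mathcal N(0,1)$ entries. Let $\widetilde{\mathbf Z}$ be $\mathbf Z$ with its first $\Delta$ rows set to zero. For $\mu\ge0$, and non-empty subsets $A$ of the first block and $S$ of the second, put
$$
\mathbf H=\frac{[\mathbf Y,\widetilde{\mathbf Z}]}{5\sqrt\Delta},\qquad\boldsymbol\Theta=\begin{bmatrix}\nu\\ \mu\mathbf 1_A\end{bmatrix}\mathbf 1_S^\top,\qquad\mathbf X=[\mathbf Z,\ \mathbf H\boldsymbol\Theta+\mathbf W].
$$
Let $\mathsf P_{A,S}$ be the law of $(\mathbf Y,\mathbf X)$. Replacing $\boldsymbol\Theta$ by zero gives $\mathsf Q$. Define
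$$
\rho^2=\frac{\nu^2|S|}{25\Delta},\qquad\kappa^2=\frac{\mu^2|A||S|}{25\Delta}.
$$

**Lemma B.2.** *(i) If $|A|\le k\wedge s_0$, $|S|\le s_0$ and $\kappa\le\eta/4$, then $\mathsf P_{A,S}\in\mathcal H_1(4\rho\kappa/5)$.*

*(ii) We have $\mathsf P(\|\mathbf H\|>1)\le e^{-\Delta}$, and $\mathsf E\|\mathbf H\|^{2i}\le1$ for $1\le i\le\Delta$.*

*Proof.* (i) View $\mathbf u=\mathbf 1_A/\sqrt{|A|}$ and $\mathbf v=\mathbf 1_S/\sqrt{|S|}$ as orthonormal vectors in $\mathbb R^p$. Let $\mathbf x_t^\circ$ be the $t$th row of $[\mathbf Z,\mathbf W]$ plus $\rho Y_t\mathbf v$. The pairs $(Y_t,\mathbf x_t^\circ)$ are i.i.d. Gaussian, with $\mathsf{Cov}(\mathbf x_t^\circ)=\mathbf I+\rho^2\mathbf v\mathbf v^\top$ and $\mathsf E(\mathbf x_t^\circ Y_t)=\rho\mathbf v$. Thus
$$
Y_t=\boldsymbol\beta_0^\top\mathbf x_t^\circ+\varepsilon_t,\qquad\boldsymbol\beta_0=\frac{\rho\mathbf v}{1+\rho^2},
$$
where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,(1+\rho^2)^{-1})$ and independent of the $\mathbf x_t^\circ$.

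For $t\le\Delta$, we have $\mathbf x_t=\mathbf x_t^\circ$. For $t>\Delta$, we have $\mathbf x_t=(\mathbf I+\kappa\mathbf v\mathbf u^\top)\mathbf x_t^\circ$, or equivalently $\mathbf x_t^\circ=(\mathbf I-\kappa\mathbf v\mathbf u^\top)\mathbf x_t$. Therefore
$$
\boldsymbol\beta_1-\boldsymbol\beta_0=-\frac{\rho\kappa}{1+\rho^2}\mathbf u,\qquad\boldsymbol\Sigma^{(1)}-\boldsymbol\Sigma^{(0)}=\kappa(\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top)+\kappa^2\mathbf v\mathbf v^\top .
$$
By (B.5), $\rho\le1/2$. The drift is at most $\kappa+\kappa^2\le\eta$, both spectra lie in $[3/4,25/16]$, and $\sigma^2\ge4/5$. Both coefficient vectors have norm at most one and at most $2s_0\le s$ non-zero entries. Their difference is $k$-sparse, with norm at least $4\rho\kappa/5$.

(ii) The variable $\|\mathbf H\|$ is a $(5\sqrt\Delta)^{-1}$-Lipschitz function of standard normal variables. Its mean is at most $(\sqrt2+2)/5<0.7$. Gaussian concentration gives the tail bound. Since $x\le e^{x-1}$, it also gives
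$$
\mathsf E\|\mathbf H\|^{2i}\le\mathsf Ee^{2i(\|\mathbf H\|-1)}\le\exp\{-0.6i+2i^2/(25\Delta)\}\le1 .\qquad∎
$$

#### B.3.2 Proof of Theorem 3

For each of the two terms of $\psi_k(\Delta)$, we construct a mixture $\mathsf P$ of alternatives whose squared change size is of that order and for which $\chi^2(\mathsf P,\mathsf Q)\to0$. Using the mixture for the larger term proves the theorem.

*The term $kL/\Delta$.* Let $S$ be a uniform $k$-subset of $\{1,\dots,p\}$, and put $\mathbf v=\mathbf 1_S/\sqrt k$ and $b^2=k\nu^2/(4\Delta)\le1/4$. Take identity covariances, $\sigma^2=1-b^2$ and $\boldsymbol\beta_0=-\boldsymbol\beta_1=b\mathbf v$. The squared change size is $4b^2\asymp kL/\Delta$.

By Mehler's formula, the likelihood ratio of one row is $\sum_{i\ge0}(\pm b)^ih_i(\mathbf v^\top\mathbf x_t)h_i(Y_t)$, where the $h_i$ are the orthonormal Hermite polynomials. For two directions $\mathbf v$ and $\mathbf v'$, these ratios have inner product $(1-b^2\mathbf v^\top\mathbf v')^{-1}$ under $\mathsf Q$. By (B.7),
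$$
1+\chi^2(\mathsf P,\mathsf Q)=\mathsf E(1-b^2V/k)^{-2\Delta}\le\mathsf Ee^{\nu^2V}\to1 .
$$

*The term $r\min(\eta^2,r)$.* Take $p_1=|A|=1$ and $\mu^2=\nu^2\min(1,\eta^2/r)$, and let $S$ be a uniform $s_0$-subset of the second block. By (B.5), $\rho^2\asymp r$, $\kappa^2\asymp\min(\eta^2,r)$ and $\kappa\le\eta/4$. Lemma B.2(i) gives a change of the required size.

Put $\mathbf g=\mathbf H(\nu,\mu)^\top$. Conditioning on $(\mathbf Y,\mathbf Z)$ gives $1+\chi^2(\mathsf P,\mathsf Q)=\mathsf E\exp(V|\mathbf g|_2^2)$. The $2\Delta$ entries of $\mathbf g$ are independent centred normal variables, with variances at most $2\nu^2/(25\Delta)$. Since $V\le\Delta/L$,
$$
1+\chi^2(\mathsf P,\mathsf Q)\le\mathsf E\Big(1-\frac{4\nu^2V}{25\Delta}\Big)^{-\Delta}\le\mathsf Ee^{\nu^2V}\to1 .\qquad∎
$$

#### B.3.3 Proof of Theorem 4

It suffices to prove the result with $p^{-2\zeta}$ in place of $p^{-\zeta}$ in (6), for every $\zeta<a/2$. By passing to subsequences, we may treat the cases below separately. Theorem 3 covers the case where the first term of (6) is the larger, so suppose that
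$$
\delta^2\le2c\,r\min\{\eta^2,\ kr/L^2,\ p^{-2\zeta}\}. \tag{B.8}
$$

**Step 1: Parameters.** Set
$$
K=\lceil s_0p^{\zeta/2}\rceil,\qquad N=\lceil s_0^2p^{3\zeta/2}\rceil,\qquad\pi=\frac KN\sim\frac1{s_0p^\zeta},\qquad k_0=\min\{k,s_0,\lfloor\Delta\pi\rfloor\}.
$$
Then $p^{3\zeta/2}\le N\le p$ and $K\le N^{1/2-\zeta/5}$. So the conjecture applies, and $p$ and $\Delta$ are polynomial in $N$.

Suppose first that $k_0\le L^2$. By (B.5), either $k\le3L^2$ or $p^{-\zeta}\lesssim s_0L^2/\Delta\le rL$. In both cases $\min\{kr/L^2,p^{-2\zeta}\}\lesssim r$, and Theorem 3 applies. We therefore assume that $k_0>L^2$, and set
$$
p_1=\Big\lfloor\frac{k_0}{2\pi}\Big\rfloor,\qquad\alpha=\frac{s_0}{2\pi p_2},\qquad\mu^2=\min\Big\{\frac1{64L},\ \frac{\eta^2\Delta}{k_0s_0}\Big\}.
$$
By (B.5), $p_1\le\Delta\wedge(p/2)$ and $\alpha\le p^{-a/2}\le e^{-a^2L/4}$.

**Step 2: Two decompositions of the normal density.** Let $\phi$ be the $\mathcal N(0,1)$ density. For $0\le b\le\sqrt L$, let $f_b$ be the density of $\mathcal N(b,1)$ conditioned on $(-\infty,4\sqrt L]$. It is within $e^{-4L}$ of $\mathcal N(b,1)$ in total variation, and $f_b\le1.1\,e^{4b\sqrt L}\phi$. Since $4\mu\sqrt L\le1/2$ and $4\nu\sqrt L=a^2L/8$, we have $f_\mu/2\le\phi$ and $\alpha f_\nu\le\phi$. Hence there are densities $g_\mu$ and $g_\nu$ with
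$$
\phi=\tfrac12f_\mu+\tfrac12g_\mu=\alpha f_\nu+(1-\alpha)g_\nu. \tag{B.9}
$$
Each of the four densities can be sampled by rejection, with acceptance probability at least $1/2$. Capping the number of trials at $p$ per draw adds $o(1)$ to the total variation errors below.

**Step 3: From a graph to a Gaussian matrix.** We build a matrix $\mathbf M$ with rows $0,\dots,p_1$ and $p_2$ columns. The difficulty is row $0$, whose mean must be shifted on the clique columns although we do not know them. We shift it on every column that comes from the graph, and hide these columns among many artificial ones.

Assign $p_1$ vertices of the graph to rows $1,\dots,p_1$. Mark each column independently with probability $\alpha$, and assign a new vertex to each marked column. With probability $1-o(1)$, at most $N_0=\lceil2s_0/\pi\rceil=o(N)$ vertices are used. Otherwise, produce an arbitrary output.

- For a marked column $j$, draw $M_{0j}\sim f_\nu$. Let $E_{ij}$ indicate an edge between the vertices of row $i$ and column $j$.
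- For an unmarked column $j$, draw $M_{0j}\sim g_\nu$. Let the $E_{ij}$ be independent fair bits.
- For $i\ge1$, draw $M_{ij}\sim f_\mu$ if $E_{ij}=1$, and $M_{ij}\sim g_\mu$ otherwise.

If there is no clique, (B.9) shows that $\mathbf M$ has i.i.d. $\mathcal N(0,1)$ entries, up to $o(1)$ in total variation.

Suppose that there is a clique. Taking $N_0$ draws with or without replacement from an urn of $N$ balls of two colours gives laws within $4N_0/N$ in total variation (Diaconis and Freedman, 1980). We may therefore treat the clique memberships of the vertices used as i.i.d. Bernoulli$(\pi)$.

Let $A$ be the set of rows, and $S$ the set of marked columns, whose vertices lie in the clique. Their sizes are binomial, with means $(1+o(1))k_0/2$ and $s_0/2$. Since $s_0\ge k_0\to\infty$, with probability $1-o(1)$,
$$
k_0/4\le|A|\le k_0,\qquad s_0/4\le|S|\le s_0. \tag{B.10}
$$
Conditionally on $(A,S)$, the entries of $\mathbf M$ are independent. For $i\ge1$, the entry $M_{ij}$ has density $f_\mu$ if $(i,j)\in A\times S$, and density $\phi$ otherwise. The entry $M_{0j}$ has density $f_\nu$ if $j\in S$, and density $(\phi-\alpha\pi f_\nu)/(1-\alpha\pi)$ otherwise.

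As $f_\nu\le\phi/\alpha$, the $\chi^2$-divergence of this last density from $\phi$ is
$$
\Big(\frac{\alpha\pi}{1-\alpha\pi}\Big)^2\chi^2(f_\nu,\phi)\le4\alpha\pi^2 .
$$
Its sum over the columns is at most $4p_2\alpha\pi^2=2s_0\pi\to0$. Replacing $f_\mu$ and $f_\nu$ by the untruncated normal laws costs at most $p^2e^{-4L}\to0$. Thus, given $(A,S)$, the matrix $\mathbf M$ is within $o(1)$ in total variation of $\boldsymbol\Theta$ plus i.i.d. $\mathcal N(0,1)$ noise.

**Step 4: From the matrix to regression data.** Draw $\mathbf Y$, $\mathbf Z$ and $\mathbf W$ independently of $\mathbf M$, and form $\mathbf H$. By Lemma B.2(ii), $\|\mathbf H\|\le1$ with probability $1-o(1)$. On this event, output $\mathbf Y$ together with the design
$$
\big[\mathbf Z,\ \mathbf H\mathbf M+(\mathbf I-\mathbf H\mathbf H^\top)^{1/2}\mathbf W\big].
$$
Suppose that $\mathbf M$ is $\boldsymbol\Theta$ plus standard normal noise. Then, given $(\mathbf Y,\mathbf Z)$, the second block has mean $\mathbf H\boldsymbol\Theta$, and its columns are independent and normal with identity covariance. So, up to $o(1)$ in total variation, the output has law $\mathsf Q$ if there is no clique. If there is a clique, it is a mixture of laws $\mathsf P_{A,S}$ satisfying (B.10). The whole map takes time polynomial in $N$.

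**Step 5: The size of the change.** Under (B.10), we have $\kappa\le\eta/5$ and $\rho^2\gtrsim r$. Moreover, by (B.5),
$$
\kappa^2\gtrsim\min\Big\{\eta^2,\frac{k_0s_0}{\Delta L}\Big\}\gtrsim\min\Big\{\eta^2,\frac{kr}{L^2},\frac{p^{-\zeta}}L\Big\}.
$$
By Lemma B.2(i) and (B.8), $\mathsf P_{A,S}\in\mathcal H_1(\delta)$ for small enough $c$. Composing the map with a polynomial-time test whose risk stays bounded away from one would therefore contradict the conjecture.

The last assertion of the theorem follows from (6) with $\zeta/2$ in place of $\zeta$, because $\min(\eta^2,kr)\le1$. ∎

#### B.3.4 Proof of Theorem 5

The supremum in the theorem is at most $\chi^2(\mathsf P,\mathsf Q)^{1/2}$. Hence the mixtures of Section B.3.2 suffice if $DL\ge k$, or if the first term of $\psi_{k\wedge DL}$ is the larger. In the remaining case, $D\le\Delta$ and $\eta>0$. Set
$$
k_0=k\wedge s_0,\qquad p_1=\Delta\wedge\lfloor p/2\rfloor,\qquad\Gamma=\max\Big\{D,\frac{k_0s_0}{\eta^2\Delta}\Big\},\qquad\mu^2=\frac{\nu^2}{5L\Gamma}.
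$$
Let $\mathsf P$ be the mixture of $\mathsf P_{A,S}$ over independent uniform sets of sizes $k_0$ and $s_0$. Then $\rho^2\asymp r$, $\kappa\le\eta/4$ and $\kappa^2\asymp\min\{\eta^2,kr/(DL)\}$. By Lemma B.2(i), all these laws lie in $\mathcal H_1(\delta)$ for small enough $c$.

We use the following identity (Kunisky, Wein and Bandeira, 2022, Theorem 2.6). For a bounded random signal $\mathbf T$ observed in standard normal noise, the projection of the likelihood ratio onto polynomials of degree at most $D$ has squared norm
$$
\sum_{i=0}^D\frac{\mathsf E\langle\mathbf T,\mathbf T'\rangle^i}{i!}=\sum_{i=0}^D\frac{|\mathsf E\,\mathbf T^{\otimes i}|_2^2}{i!},
$$
where $\mathbf T'$ is an independent copy of $\mathbf T$.

The pair $(\mathbf Y,\mathbf Z)$ has the same law under $\mathsf P$ and $\mathsf Q$, and is independent of $\boldsymbol\Theta$. Conditionally on this pair, $f$ is a polynomial of degree at most $D$ in the second block, whose signal is $\mathbf H\boldsymbol\Theta$. Multiplying the signal by $\mathbf H$ multiplies the $i$th term above by at most $\|\mathbf H\|^{2i}$. By the Cauchy–Schwarz inequality and Lemma B.2(ii), the squared supremum is at most
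$$
\sum_{i=1}^D\frac{\mathsf E\langle\boldsymbol\Theta,\boldsymbol\Theta'\rangle^i}{i!}=\mathsf E\sum_{i=1}^D\frac{\{V(\nu^2+\mu^2U)\}^i}{i!},\qquad U=|A\cap A'|,\quad V=|S\cap S'|.
$$
If $U\le5L\Gamma$, the inner sum is at most $e^{2\nu^2V}-1$, whose expectation tends to zero by (B.7). In any case, the inner sum is at most $\{1+s_0(\nu^2+k_0)\}^D\le e^{2DL}$. Finally, $k_0^2/p_1\le\Gamma$, so (B.6) with $z=1$ gives
$$
\mathsf P(U>5L\Gamma)\le e^{2\Gamma-5L\Gamma}\le e^{-3DL}.
$$
This event therefore contributes at most $e^{-DL}\to0$. ∎

### B.4 Proof of Corollary 6

*Upper bounds.* Apply Proposition 2 and Lemma B.1 to $I=(0,n]$. With probability $1-o(1)$, the true $\boldsymbol\beta$ satisfies
$$
|B_I(\mathbf u)-\mathbf u^\top\boldsymbol\beta|\le C\big(\sqrt{dL/n}+r\big)\qquad\text{for all }d\le s,\ \mathbf u\in\mathcal U_d. \tag{B.11}
$$
For (i), let $\widetilde{\boldsymbol\beta}$ be any $s$-sparse vector satisfying (B.11), and put $\mathbf e=\widetilde{\boldsymbol\beta}-\boldsymbol\beta$. By (B.2), $|\mathbf e|_{(d)}\le4C(\sqrt{dL/n}+r)$ for all $d\le s$. Suppose that $d_0\le2s$ entries of $\mathbf e$ exceed $8C\sqrt{L/n}$ in absolute value. If $d_0\ge1$, taking $d=d_0\wedge s$ gives $|\mathbf e|_{(d)}\le|\mathbf e|_{(d)}/2+4Cr$. These $d_0$ entries therefore have Euclidean norm at most $8\sqrt2\,Cr$, and
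$$
|\mathbf e|_\gamma\le8\sqrt2\,Cr+8C(2s)^{1/\gamma}\sqrt{L/n}.
$$

For (ii), project $\widehat{\boldsymbol\beta}_I$ onto the box defined by (B.11) for the coordinate vectors, with $d=1$. The box contains $\boldsymbol\beta$, so the error satisfies $|\mathbf e|_2\lesssim\sqrt r$ and $|\mathbf e|_\infty\lesssim\sqrt{L/n}+r$. Hence
$$
|\mathbf e|_\gamma\le|\mathbf e|_2^{2/\gamma}|\mathbf e|_\infty^{1-2/\gamma}\lesssim s^{1/\gamma}\sqrt{L/n}+r^{1-1/\gamma}.
$$

*Lower bounds.* Consider the testing problem of Section 3 with $\Delta=n$ and $\eta=1$. Since $C_0\ge2$, Assumption 4 holds for every $k\le s$. Apply an estimator with rate $R$ to each half of the sample, and reject when the two estimates differ by more than $2R$ in $\ell_\gamma$-norm. A $k$-sparse change of size $\delta$ has $\ell_\gamma$-norm at least $\delta k^{1/\gamma-1/2}$. So the test has risk at most $0.4$ whenever $4R<\delta k^{1/\gamma-1/2}$.

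Theorem 3 with $k=s$ gives $R\gtrsim s^{1/\gamma}\sqrt{L/n}$, and with $k=1$ it gives $R\gtrsim r$. This proves (i).

If $s^2L\le n$, then $r^{1-1/\gamma}\le s^{1/\gamma}\sqrt{L/n}$, and (ii) follows from (i). Otherwise take $k=\lceil1/r\rceil\le s$, for which $\psi_1(\Delta)\gtrsim r$. For a polynomial-time estimator, Theorem 4 gives
$$
R\gtrsim p^{-\zeta/2}\,r^{1/2}\,k^{1/\gamma-1/2}\gtrsim p^{-\zeta/2}\,r^{1-1/\gamma}.
$$
Together with (i), this proves (ii). ∎
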